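\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\cK}{\mathcal K}
\newcommand{\cP}{\mathcal P}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cB}{\mathcal B}
\newcommand{\cL}{\mathcal L}
\newcommand{\cS}{\mathcal S}
\newcommand{\cV}{\mathcal V}
\newcommand{\R}{\mathbb R}
\newcommand{\logit}{\operatorname{logit}}
\newcommand{\ind}{\hspace*{5mm}}

\begin{document}

\title{Continuous defensive forecasting\\ and monotone betting strategies}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Defensive forecasting produces deterministic forecasts against which a given
continuous betting strategy cannot become rich. We ask what remains of it when
each forecast must itself be a continuous function of adversarially chosen side
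information. For binary outcomes we answer this for every asymptotic event,
meaning a property of forecasts and outcomes that is unaffected by deleting the
first day or by summable changes of the forecasts. A continuous forecaster can
guarantee such an event, while keeping bounded the capital of one fixed bettor
who ignores prices, if and only if the event can be forced by a strategy whose
stake is nonincreasing in the price. Calibration is not among these events.
We also find the exact size of the jumps that unrestricted defensive forecasting
needs: $1/2$ for two outcomes, and $1$ in total variation for three or more.
\end{abstract}

\noindent
{\it Keywords and phrases:} \
calibration, fixed point index, game-theoretic probability, monotone operator,
side information, underconfidence.

\section{Introduction}
\label{sec:intro}

A weather agency receives measurements and turns them into a probability of
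rain. In the game-theoretic probability of Shafer and Vovk \cite{SV}, the agency
is tested by a bettor who trades tickets at the announced price. Kumon, Li,
Takemura and Takeuchi \cite{KLTT} let the bettor replace the forecast $p_n$ by
$\hat p_n$, where
\begin{equation}
\label{eq:beta}
\logit \hat p_n=\beta\logit p_n+\tau_n,\qquad \logit p=\log\frac p{1-p},
\end{equation}
and $\tau_n$ is determined by side information. They proved that for $\beta\le1$
the stake decreases as the price rises, and noted that this matters for
defensive forecasting. They also found that the Japan Meteorological Agency is
beaten with $\beta$ near $1.5$, because its forecasts stay too close to $50\%$.
We show that their monotonicity condition marks the exact limit of what a
continuous forecaster can guarantee.

No deterministic forecaster is calibrated on all sequences
(Oakes \cite{oakes}, Dawid \cite{dawid}). One remedy is randomization \cite{FV}.
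The other is to admit only tests that are continuous in the forecast. A fixed
point argument then produces deterministic forecasts that pass them
(\cite{KF}, \cite{VTS}, \cite{VNTS}, \cite{FH21}). Continuity is a mild demand
on a test, since computable functions of real numbers are continuous. But the
same demand can be made of the forecaster. A logistic regression or a neural
network is continuous in today's input, however it has been trained on the
past. Which laws of probability can such a forecaster guarantee?

In the following results the forecaster is deterministic, and the side
information and the outcomes are adversarial.

\begin{itemize}
\item Our main result, Theorem \ref{thm:main}, concerns binary outcomes and the
asymptotic events described in the abstract. Suppose that a continuous
forecaster has to keep bounded the capital of one bettor who ignores prices.
Then the events he can guarantee are exactly those forced by monotone
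strategies. They are also exactly the events that are almost sure for every
forecaster who mixes a correct probability with advance knowledge of the outcome.

\item To defend against all continuous strategies, the forecast must have large
jumps as a function of scalar side information. The sharp threshold is $1/2$
for two outcomes and $1$, in total variation, for three or more
(Theorems \ref{thm:half} and \ref{thm:three}).

\item In any finite dimension, a continuous forecaster can pass countably many
bounded continuous monotone tests. Every continuous test of the forecast that is
not monotone conflicts with one affine monotone test (Theorem \ref{thm:multi}).

\item For binary outcomes, the limiting tables of forecasts against outcomes
that can be imposed on every continuous forecaster who is unbiased with respect
to scalar side information are exactly the underconfident ones
(Theorem \ref{thm:table}).
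\end{itemize}

It is classical that a fixed point need not depend continuously on a parameter;
Browder \cite{browder} shows what survives. This alone does not restrict a
forecaster, who may use approximate fixed points, or none, and who is judged
only in the long run. To our knowledge the limits above have not been
established before. Work on online recalibration (\cite{FH23}, \cite{GR},
\cite{HTY}) obtains its calibration guarantees without requiring a deterministic
continuous recalibration map. Our tools are standard: mixtures of strategies,
the fixed point index \cite{GD}, and the regularization of monotone maps, which
goes back to Minty \cite{minty}. The reading of monotonicity as protection
against a better informed opponent is familiar from Glosten and Milgrom
\cite{GM}.

Section \ref{sec:form} sets up the game. Section \ref{sec:jumps} determines the
size of the jumps. Section \ref{sec:laws} proves the characterization by
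monotone strategies, and Section \ref{sec:appl} applies it. Section
\ref{sec:summary} discusses the scope of the results.

\section{Formulation of the game and preliminary results}
\label{sec:form}

Let $X\subset\R^m$ be a compact set of outcomes whose convex hull $P$ has
interior points. The binary game has $X=\{0,1\}$. Probability forecasting with
$m+1$ outcomes has $X=\{0,e_1,\dots,e_m\}$. Side information lies in a metric
space $Z$. A prime denotes transposition and $|\cdot|$ is the Euclidean norm.

\begin{quote}
{\sc Forecasting With Rules}\\
\textbf{Protocol}:\\
\ind $\cK_0:=1$.\\
\ind FOR $n=1,2,\ldots$:\\
\ind\ind Forecaster announces a rule $f_n:Z\to P$.\\
\ind\ind Reality announces $z_n\in Z$, and $p_n:=f_n(z_n)$.\\
\ind\ind Skeptic announces $M_n\in\R^m$.\\
\ind\ind Reality announces $x_n\in X$.\\
\ind\ind $\cK_n:=\cK_{n-1}+M_n'(x_n-p_n)$.\\
\textbf{Collateral Duty}: Skeptic's capital may never be negative.
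\end{quote}

Announcing the rule costs a deterministic Forecaster nothing, because his
strategy and the past determine it. His strategy is \emph{continuous} if every
rule it announces is continuous. The dependence on the past is arbitrary, and no
modulus of continuity is prescribed. Given a norm $\Vert\cdot\Vert$ on $\R^m$,
the \emph{jump} of a rule is
\[
J(f)=\sup_{z\in Z}\ \inf_{U\ni z\text{ open}}\operatorname{diam}f(U).
\]
Thus $f$ is continuous if and only if $J(f)=0$.

A strategy $\cP$ of Skeptic assigns to each history a stake function $M_n(z,p)$,
and fulfils the collateral duty whatever the others do. Its capital is
$\cK_n^{\cP}$. It is \emph{continuous} if every stake function is jointly
continuous. It is \emph{monotone} if every stake function satisfies
\begin{equation}
\label{eq:mono}
(M(z,p)-M(z,q))'(p-q)\le0\qquad\text{for all }z,p,q.
\end{equation}
For $m=1$ this says that the stake is nonincreasing in the price. A strategy
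\emph{weakly forces} an event if its capital is unbounded on every path outside
the event.

A \emph{test} is a bounded continuous map $t:Z\times P\to\R^m$. It is monotone
if it satisfies \eqref{eq:mono}. A path \emph{passes} $t$ if
\[
\limsup_n\frac1n\sum_{i=1}^n t(z_i,p_i)'(x_i-p_i)\le0 .
\]
Weak calibration in the sense of \cite{KF} means passing the tests that depend
only on $p$. The next lemma is the mixture argument of \cite[Chapter 3]{SV}.

\begin{lemma}
\label{lem:mix}
Given countably many tests, there is a continuous strategy that weakly forces
all of them to be passed. If the tests are monotone, so is the strategy.
\end{lemma}

\begin{proof}
Rescale the tests $t_j$ so that $|t_j|\le1$ and $|t_j'(x-p)|\le1$. Put
\[
\cK_n=\sum_{j,l\ge1}2^{-j-l}\prod_{i=1}^n\bigl(1+2^{-l}t_j(z_i,p_i)'(x_i-p_i)\bigr).
\]
Each stake function is a uniformly convergent nonnegative combination of the
$t_j$. Suppose that $\cK_n$ is bounded. Since $\log(1+y)\ge y-y^2$ for
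$|y|\le1/2$, the upper limit for $t_j$ is at most $2^{-l}$ for every $l$.
\end{proof}

The largest gain that a stake function allows is its \emph{gap}
\[
g_M(z,p)=\max_{x\in P}M(z,p)'(x-p)\ \ge0 .
\]
The maximum is attained in $X$. The gap vanishes exactly at the fixed points of
\begin{equation}
\label{eq:phi}
\phi_z(p)=\operatorname{proj}_P\bigl(p+M(z,p)\bigr),
\end{equation}
where the projection is Euclidean. For continuous $M$ these points form a
nonempty compact set $\Sigma_z$, by Brouwer's theorem. Defensive forecasting
(\cite{VTS}, \cite{VNTS}) chooses $f_n(z)\in\Sigma_z$. To keep
$\cK_n\le1+\epsilon$, it is enough to keep the gap below $\epsilon2^{-n}$ on
day $n$.

\section{Jumps of defensive forecasts}
\label{sec:jumps}

\subsection{Two outcomes}

\begin{theorem}
\label{thm:half}
Consider the binary game.
\begin{itemize}
\item[i)] If $Z=[-1,1]$, then against any Forecaster Reality can ensure that for
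all $n$
\begin{equation}
\label{eq:sixteenth}
\sum_{i=1}^n\Bigl(z_i+p_i-\frac12\Bigr)(x_i-p_i)\ \ge\
\sum_{i=1}^n\frac{\bigl(1-4J(f_i)^2\bigr)_+}{16}-1 .
\end{equation}
For each bound $J\le1/2$ on the jumps, the rate $(1-4J^2)/16$ is best possible.
\item[ii)] For any $Z$, any continuous strategy of Skeptic and any $\epsilon>0$,
Forecaster can keep $\cK_n\le1+\epsilon$ using rules with $J(f_n)\le1/2$.
\end{itemize}
\end{theorem}

\begin{proof}
i) Fix a rule $f$ with jump $J$. We show that Reality can make the day's term on
the left at least $(1-4J^2)_+/16$, up to an arbitrarily small error. She can
always make it nonnegative, so let $J<1/2$. The term is invariant under
$(z,p,x)\mapsto(-z,1-p,1-x)$, so we may assume $f(0)\ge1/2$. Reality takes $x=0$.

If $f(-1)\ge1/4$, she takes $z=-1$, and the term is $p(3/2-p)\ge5/16$.
Otherwise $\{f<1/4\}$ and $\{f\ge1/4\}$ both meet $[-1,0]$, and their traces on
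this interval have a common point of closure. Hence for each $\eta>0$ there is
$z\le0$ with $|f(z)-1/4|\le J/2+\eta$. At that point the term is
\[
p\Bigl(\frac12-p-z\Bigr)\ \ge\ \frac1{16}-\Bigl(p-\frac14\Bigr)^2
\ \ge\ \frac1{16}-\Bigl(\frac J2+\eta\Bigr)^2 .
\]
Errors of at most $2^{-i}$ on day $i$ give \eqref{eq:sixteenth}.

For sharpness let $f=0$ on $[-1,-\eta]$ and $f=1$ on $[\eta,1]$. In between, let
$f$ increase continuously, except at two points where it jumps over the open
intervals of length $J$ centred at $1/4$ and $3/4$. The term is then at most
$(1-4J^2)/16+\eta$.

ii) Let $M$ be the day's stake function and let $\delta>0$. Where
$|M(z,1/2)|\le\delta$, put $f(z)=1/2$. Where $M(z,1/2)>\delta$, let $f(z)$ be a
zero of $M(z,\cdot)$ in $[1/2,1]$, or $1$ if there is none. Where
$M(z,1/2)<-\delta$, let $f(z)$ be a zero in $[0,1/2]$, or $0$ if there is none.
The gap is at most $\delta$. Every $z$ has a neighbourhood on which
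$M(\cdot,1/2)>-\delta$, or one on which $M(\cdot,1/2)<\delta$. On it $f$ takes
values in one half of $[0,1]$.
\end{proof}

The Bayesian logistic strategy of \cite{KLTT}, with regressors $c_i$ and prior
density $\pi$, has capital
\[
\cK_n^\pi=\int\cK_n^\theta\,\pi(\theta)\,d\theta,\qquad
\cK_n^\theta=\prod_{i=1}^n\frac{e^{\theta'c_ix_i}}{1+p_i(e^{\theta'c_i}-1)} .
\]

\begin{corollary}
Let $Z=[-1,1]$ and $c_i=(1,z_i,p_i)'$, and let $\pi$ be positive near the origin.
Against any Forecaster whose jumps are bounded by some $J<1/2$, Reality can make
$\cK_n^\pi$ grow exponentially.
\end{corollary}

\begin{proof}
Put $\cS_n=\sum_{i\le n}c_i(x_i-p_i)$. Hoeffding's lemma gives
$\log\cK_n^\theta\ge\theta'\cS_n-3n|\theta|^2/8$. For $\theta_0=(-1/2,1,1)'$,
\eqref{eq:sixteenth} gives $\theta_0'\cS_n\ge n(1-4J^2)/16-1$. Also
$|\cS_n|\le\sqrt3\,n$. So $\log\cK_n^\theta$ grows linearly, uniformly on a small
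ball around a small positive multiple of $\theta_0$.
\end{proof}

The lower bound does not depend on infinite precision. Its proof applies to a
finite grid containing $-1,0,1$, with $J$ the largest difference between
forecasts at neighbouring points. Nor does slight randomization remove it.
Suppose that the forecast is drawn, unseen by Reality, with mean $f(z)$ and
variance at most $v$. The expectation of the day's term is then lower by at
most $v$. So a continuous mean requires a standard deviation of $1/4$.

\subsection{General outcome spaces}

The number $1/2$ is the largest possible separation of three points of $[0,1]$.
In general put
\[
\sigma=\max_{a,b,c\in P}\min\{\Vert a-b\Vert,\Vert b-c\Vert,\Vert c-a\Vert\}.
\]

\begin{theorem}
\label{thm:three}
Let $Z=[-1,1]$.
\begin{itemize}
\item[i)] For any $X$, any norm, any continuous strategy of Skeptic and any
$\epsilon>0$, Forecaster can keep $\cK_n\le1+\epsilon$ using rules with
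$J(f_n)\le\sigma$.
\item[ii)] In each case of the table there is a test $t$ with the following
property. For every $J<\sigma$ there is $\delta>0$ such that, against rules with
jumps at most $J$, Reality can make $t(z_n,p_n)'(x_n-p_n)\ge\delta$ on every day.
\end{itemize}
\begin{center}\upshape
\begin{tabular}{|l|l|c|}\hline
Outcomes & Distance & $\sigma$\\ \hline
two outcomes & absolute difference & $1/2$\\
three or more outcomes & total variation & $1$\\
$\{0,1\}^m$, $m$ divisible by $3$ & mean absolute difference & $2/3$\\
unit ball, $m\ge2$ & Euclidean & $\sqrt3$\\ \hline
\end{tabular}
\end{center}
\end{theorem}

We use the following properties of the fixed point index \cite{GD}. A continuous
self-map of $P$ has an integer index on each relatively open set whose boundary
contains no fixed point. The index is additive over disjoint open sets that
cover the fixed points, and it equals $1$ on $P$. It is constant under
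homotopies that put no fixed point on the boundary.

\begin{proof}[Proof of i)]
Fix a continuous stake function $M$ and $\delta>0$. Call two points of $\Sigma_z$
equivalent if they are joined by a finite chain in $\Sigma_z$ with steps of
length at most $\sigma$. There are at most two classes, since points from three
classes would be pairwise more than $\sigma$ apart. The classes are open and
closed in $\Sigma_z$. They are therefore compact, and two classes are at
distance greater than $\sigma$. Their indices for the map \eqref{eq:phi} add up
to $1$. So exactly one class has odd index. Denote it by $C_z$.

We claim that $C_y$ lies in any given neighbourhood of $C_z$ when $y$ is close
to $z$. Take small neighbourhoods $V$ of $C_z$ and $W$ of the other class, at
distance greater than $\sigma$; if there is no other class, $W$ is empty. For
$y$ in an interval around $z$ we have $\Sigma_y\subset V\cup W$ by compactness.
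The index of $\phi_y$ on $V$ is then odd, by homotopy invariance. Each class of
$\Sigma_y$ lies wholly in $V$ or wholly in $W$. Hence $V$ contains a class of
odd index, which must be $C_y$. This proves the claim.

Each $w\in[-1,1]$ thus has a neighbourhood $I_w$ with two properties. For
$y\in I_w$, the set $C_y$ is within distance $\sigma$ of $C_w$, and
$g_M(y,p)<\delta$ for all $p\in C_w$. Choose $-1=y_0<\dots<y_r=1$ such that each
$[y_{i-1},y_i]$ lies in some $I_{w_i}$. Let $f$ equal a fixed point
$a_i\in C_{w_i}$ on the $i$th interval.

For $i<r$, join $a_i$ to $a_{i+1}$ by a finite chain in
$C_{w_i}\cup C_{y_i}\cup C_{w_{i+1}}$ with steps at most $\sigma$. All points of
the chain have gap less than $\delta$ at $y_i$, and hence near $y_i$. Modify $f$
near $y_i$ so that it takes these values in turn on short intervals. The result
is a step function with jump at most $\sigma$ and gap less than $\delta$.
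\end{proof}

\begin{proof}[Proof of ii)]
In each case we first give a continuous injection $\gamma:[-1,1]\to P$ with
\begin{equation}
\label{eq:arc}
\Vert\gamma(s)-\gamma(-1)\Vert\ge\sigma\ \ (s\ge0),\qquad
\Vert\gamma(s)-\gamma(1)\Vert\ge\sigma\ \ (s\le0).
\end{equation}
For $[0,1]$ take $\gamma(s)=(1+s)/2$. For the simplex, let $\gamma$ be piecewise
linear through three vertices at $s=-1,0,1$. For the cube do the same with the
indicators of three disjoint blocks of $m/3$ coordinates. For the ball take
$\gamma(s)=(\cos\frac{2\pi s}3,\sin\frac{2\pi s}3,0,\dots,0)$. These curves
satisfy \eqref{eq:arc} with the tabulated values. No three points are further
apart. This is clear in the first two cases. In the cube the three distances add
up to at most $2$, and in the ball their squares add up to at most $9$.

By Tietze's theorem, extend $\gamma^{-1}$ to a continuous $h:P\to[-1,1]$. Put
\[
t(z,p)=\gamma\bigl([2h(p)+2z]\bigr)-p,
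\]
where $[\,\cdot\,]$ is truncation to $[-1,1]$. Since $p+t\in P$, we have
$g_t\ge|t|^2$. So the gap vanishes exactly where $t$ does, namely at
\begin{equation}
\label{eq:fold}
p=\gamma(-1)\ \ (z\le\tfrac12),\qquad
p=\gamma(-2z)\ \ (|z|\le\tfrac12),\qquad
p=\gamma(1)\ \ (z\ge-\tfrac12).
\end{equation}

Choose $\eta>0$ with $J<\sigma-2\eta$. By \eqref{eq:arc}, \eqref{eq:fold} and
compactness, there is $\delta>0$ such that $z\le0$ and $g_t(z,p)<\delta$ imply
\[
\Vert p-\gamma(-1)\Vert\le\eta\quad\text{or}\quad
\Vert p-\gamma(-1)\Vert\ge\sigma-\eta ,
\]
and only the first alternative is possible at $z=-1$. We may assume the
symmetric statement for $z\ge0$ and $\gamma(1)$.

Suppose that $J(f)\le J$ and $g_t(z,f(z))<\delta$ for all $z$. Each alternative
holds on a relatively open subset of $[-1,0]$, so the first holds throughout.
Thus $f(0)$ is within $\eta$ of $\gamma(-1)$. By symmetry it is within $\eta$ of
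$\gamma(1)$. This contradicts $2\eta<\sigma$.
\end{proof}

For three outcomes an affine test suffices. Write $p=(u,v)$ and
$t=(u-2v-2z,\ v-2u+2z)$. The gap is zero when every outcome of positive
probability attains the maximum of $(t_1,t_2,0)$. Since $t_1+t_2=-u-v$, this
requires $uv=0$. Solving on the two edges gives \eqref{eq:fold} with
$\gamma(s)=(\max(-s,0),\max(s,0))$, and the same proof applies.

\section{Laws that a continuous Forecaster can guarantee}
\label{sec:laws}

In Sections \ref{sub:main}--\ref{sub:foresight} outcomes are binary and, as in
\cite{KLTT}, forecasts lie in the open interval $(0,1)$.

\subsection{The main theorem}
\label{sub:main}

Call a set $E$ of sequences $p_1x_1p_2x_2\dots$ an \emph{asymptotic event} if
membership in $E$ is unchanged
\begin{itemize}
\setlength{\itemsep}{0pt}
\item[i)] when the first day is deleted, and
\item[ii)] when the $p_n$ are replaced by $\tilde p_n$ with
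$\sum_n|p_n-\tilde p_n|<\infty$.
\end{itemize}
The strong law of large numbers, weak calibration and both halves of the law of
the iterated logarithm are examples. No measurability is assumed.

Forecaster must be given a reason to use the side information, since otherwise
he could announce constant rules. We use the simplest one. For $Z=[-1,1]$ let
$\cB$ be the strategy that buys $z_n\cK_{n-1}$ tickets whatever the price:
\[
\cK_n^{\cB}=\prod_{i=1}^n\bigl(1+z_i(x_i-p_i)\bigr).
\]

We also need the \emph{game with foresight}. This is the ordinary binary game in
which Forecaster announces a price $r_n\in(0,1)$ together with a number
$\alpha_n\in[0,1)$. Skeptic is not required to be monotone or continuous. After
the outcome we record
\begin{equation}
\label{eq:foresight}
p_n=(1-\alpha_n)r_n+\alpha_nx_n .
\end{equation}
This is the forecast of someone who knows the outcome but moves only part of the
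way toward it.

\begin{theorem}
\label{thm:main}
For an asymptotic event $E$ in the binary game, the following are equivalent.
\begin{itemize}
\item[(a)] For $Z=[-1,1]$, Forecaster has a continuous strategy under which every
path lies in $E$ and satisfies $\sup_n\cK_n^{\cB}<\infty$.
\item[(b)] In the game without side information, Skeptic can weakly force $E$ by
a monotone strategy, not necessarily continuous.
\item[(c)] In the game with foresight, Skeptic can weakly force
$p_1x_1p_2x_2\dots\in E$.
\item[(d)] For every $Z$, every continuous monotone strategy $\cQ$ and every
$\epsilon>0$, Forecaster has a continuous strategy under which every path lies
in $E$ and satisfies $\sup_n\cK_n^{\cQ}\le1+\epsilon$.
\end{itemize}
\end{theorem}

Since $\cB$ is continuous and monotone, (d) implies (a). The next three
subsections prove (a)$\Rightarrow$(b), (b)$\Rightarrow$(d) and
(b)$\Leftrightarrow$(c).

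\subsection{From Forecaster to a monotone Skeptic}

Skeptic obtains his stake function by inverting Forecaster's rule.

\begin{lemma}
\label{lem:inverse}
Let $f:[-1,1]\to[0,1]$ be continuous. Put $\zeta(p)=\min\{z\mid f(z)\ge p\}$,
with $\zeta(p)=1$ if the set is empty. Then $\zeta$ is nondecreasing, and for
$z=\zeta(p)$ and every $x$,
\[
z\,(x-f(z))=z\,(x-p)+|p-f(z)| .
\]
\end{lemma}

\begin{proof}
Monotonicity is clear. If $f(z)>p$, then $z=-1$ by continuity and minimality.
If $f(z)<p$, then the set is empty and $z=1$. So $z(p-f(z))=|p-f(z)|$ in all
cases.
\end{proof}

Assume (a) and fix $\epsilon\in(0,1/2]$. There is a finite history after which no
continuation multiplies $\cK^{\cB}$ by more than $1+\epsilon$. Otherwise Reality
could concatenate such continuations and make $\cK^{\cB}$ unbounded. Restart
Forecaster's strategy from this history. By property i) of $E$, we obtain a
continuous strategy that guarantees $E$ and $\cK_n^{\cB}\le1+\epsilon$ for all $n$.

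Skeptic, playing without side information, simulates this strategy. On day $n$
it supplies a rule $f_n$, and Lemma \ref{lem:inverse} supplies $\zeta_n$. Skeptic
uses the nonincreasing stake function
\[
M_n(p)=-\cK_{n-1}^{\cB}\,\zeta_n(p).
\]
After seeing the real moves $p_n$ and $x_n$, he enters $z_n=\zeta_n(p_n)$ and
$x_n$ into the simulation. The simulated forecast is $\tilde p_n=f_n(z_n)$. If he
starts with capital $\epsilon$, then by the lemma his capital after day $n$ is
\begin{equation}
\label{eq:identity}
U_n=\bigl(1+\epsilon-\cK_n^{\cB}\bigr)+\sum_{i=1}^n\cK_{i-1}^{\cB}\,|p_i-\tilde p_i| .
\end{equation}
Both terms are nonnegative, so the collateral duty is met.

Suppose that $U_n\le1/2$ for all $n$. Then \eqref{eq:identity} gives
$\cK_n^{\cB}\ge1/2$, and hence $\sum_i|p_i-\tilde p_i|\le1$. The simulated path
lies in $E$, so by property ii) the real path does too. Thus $U_n$ exceeds $1/2$
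at some time on every path outside $E$. Let Skeptic stop betting at that time.

Finally add these strategies over $\epsilon=2^{-j}$, $j\ge1$. By the collateral
duty, each stake at price $p$ is bounded in absolute value by the current capital
divided by $\min(p,1-p)$. Induction on $n$ then shows that the sums of stakes and
of capitals converge. The sum is a monotone strategy with initial capital $1$,
and its capital tends to infinity outside $E$. This proves (b).

\subsection{From a monotone Skeptic to Forecaster}

Let $\cP$ be the strategy in (b), rescaled to have initial capital $\epsilon/2$.
Its stake functions may be discontinuous. Forecaster therefore runs it on a
virtual path $\tilde p_1x_1\tilde p_2x_2\dots$, in which $\tilde p_n$ is chosen
after $x_n$ is known.

On day $n$ let $A(p)$ be the stake function of $\cP$ on the virtual path, and
$Q(z,p)$ that of $\cQ$ on the real path. Put $\delta_n=\epsilon2^{-n-2}$ and
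\[
G(z,p)=A(p)+Q(z,p)-\delta_n\logit p .
\]
As a function of $p$, this decreases strictly from $+\infty$ to $-\infty$. Let
$f_n(z)\in(0,1)$ be the point where it changes sign. If $a<f_n(z)<b$, then
$G(z,a)>0>G(z,b)$, and these inequalities persist near $z$. So $f_n$ is
continuous.

After the outcome, choose $\tilde p_n$ strictly between $p_n$ and $x_n$. Take it
so close to $p_n$ that $|\tilde p_n-p_n|\le2^{-n}$ and
\[
Q(z_n,p_n)(x_n-p_n)\le Q(z_n,\tilde p_n)(x_n-\tilde p_n)+\delta_n .
\]
The choice of side gives $G(z_n,\tilde p_n)(x_n-\tilde p_n)<0$. Moreover
$(x-p)\logit p\le1$ for $x\in\{0,1\}$. Therefore
\[
A(\tilde p_n)(x_n-\tilde p_n)+Q(z_n,p_n)(x_n-p_n)\le2\delta_n .
\]
So the two capitals together never exceed $1+\epsilon$. Each is nonnegative,
hence each is at most $1+\epsilon$. In particular the virtual path lies in $E$,
and by property ii) so does the real path. This proves (d).

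\subsection{Monotone strategies and foresight}
\label{sub:foresight}

A move $(r,\alpha)$ in the game with foresight leads to the recorded forecast
$p=(1-\alpha)r$ if $x=0$, and to $q=p+\alpha$ if $x=1$. This is a bijection onto
the pairs $0<p\le q<1$, and
\begin{equation}
\label{eq:balance}
r(1-q)=(1-r)p .
\end{equation}

Assume (b), and run the monotone strategy on the recorded forecasts. If its stake
function is $M$, it gains $g_0=-M(p)p$ or $g_1=M(q)(1-q)$. By \eqref{eq:balance},
\[
\bar g=(1-r)g_0+rg_1=(1-r)\,p\,\bigl(M(q)-M(p)\bigr)\le0 .
\]
Buying $g_1-g_0$ tickets at price $r$ gains $g_x-\bar g\ge g_x$. This proves (c).

Assume (c). Skeptic in the game without side information maintains a virtual
history of the game with foresight, whose recorded forecasts and outcomes are
the real ones. Let $K$ be the current virtual capital of the strategy in (c).
Let $k(p,x)$ be the infimum of its next value over the moves $(r,\alpha)$ that,
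with outcome $x$, record the forecast $p$. The move $(p,0)$ is one of them, so
$k(p,x)$ is finite and nonnegative.

For $p\le q$, the move corresponding to $(p,q)$ shows that
$(1-r)k(p,0)+rk(q,1)\le K$. By \eqref{eq:balance} this means
\[
\frac{k(q,1)-K}{1-q}\le\frac{K-k(p,0)}p\qquad(p\le q).
\]
Hence
\[
M(p)=\inf_{0<a\le p}\frac{K-k(a,0)}a
\]
is finite and nonincreasing, and $K+M(p)(x-p)\ge k(p,x)$ for both values of $x$.

Skeptic uses this stake function. He then extends the virtual history by a move
that attains $k(p_n,x_n)$ to within $2^{-n}$. If he starts with capital $2$, his
capital always dominates the virtual capital. It is therefore nonnegative, and
unbounded outside $E$. Halving all stakes gives (b). The proof of Theorem
\ref{thm:main} is complete.

\subsection{Monotonicity in higher dimensions}

We return to a general $X$, with forecasts in $P$. For tests, monotonicity is
the dividing line in every dimension.

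\begin{theorem}
\label{thm:multi}
\begin{itemize}
\item[i)] For any $Z$ and any countable family of monotone tests, Forecaster has
a continuous strategy that passes all of them on every path.
\item[ii)] Let $t:P\to\R^m$ be continuous and not monotone, and let $Z=[-1,1]$.
There are a monotone test $s$, affine in $(z,p)$, and $\delta>0$ such that,
against any continuous Forecaster, Reality can make
\[
\bigl(t(p_n)+s(z_n,p_n)\bigr)'(x_n-p_n)\ge\delta
\]
on every day. In particular $t$ and $s$ are not both passed.
\end{itemize}
\end{theorem}

\begin{proof}
i) Let $M$ be a stake function of the strategy in Lemma \ref{lem:mix}, and let
$\eta>0$. For each $z$ the function $M(z,p)-\eta p$ has a point of zero gap. If
$p$ and $q$ are two such points, adding their inequalities gives
\[
\eta|p-q|^2\le(M(z,p)-M(z,q))'(p-q)\le0 .
\]
So the point is unique; call it $f(z)$. The graph of $f$ is closed and $P$ is
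compact, so $f$ is continuous. Also $g_M(z,f(z))\le\eta\max_{p,x\in P}p'(x-p)$.
Summable values of $\eta$ keep the capital bounded.

ii) By continuity there are interior points $a,b$ of $P$ with
$(t(b)-t(a))'(b-a)>0$. Put $u=(b-a)/|b-a|$, and let $\Pi$ be the orthogonal
projection onto $u^\perp$. Choose $\rho,\kappa>0$ such that the closed balls of
radius $2\rho$ around $a$ and $b$ lie in $P$, and
\[
u'(t(q)-t(p))\ge\kappa\qquad\text{whenever } |p-a|\le\rho,\ |q-b|\le\rho .
\]
Let $B=\max_{p,x\in P}|t(p)'(x-p)|$ and let $D$ be the Euclidean diameter of $P$.
Put
\[
s(z,p)=Rzu-\lambda\Pi(p-a),\qquad R=\frac{B+2}\rho,\qquad
\lambda=\frac{1+B+RD}{\rho^2},
\]
and $\delta=\min(1,\rho\kappa/2)$. The test $s$ is monotone.

Suppose that a continuous $f$ has $g_{t+s}(z,f(z))<\delta$ for all $z$. Taking
$x=a$ in the definition of the gap gives $|\Pi(f(z)-a)|\le\rho$. Taking
$x=a-\rho u$ at $z=-1$, and $x=b+\rho u$ at $z=1$, gives
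\[
u'(f(-1)-a)<0<u'(f(1)-b).
\]
So there are $z_0<z_1$ such that $p=f(z_0)$ and $q=f(z_1)$ satisfy
$u'(p-a)=u'(q-b)=0$. Then $|p-a|\le\rho$ and $|q-b|\le\rho$. Now take
$x=p-\rho u$ at $z_0$ and $x=q+\rho u$ at $z_1$, and add the two inequalities:
\[
\rho\kappa\le\rho\,u'(t(q)-t(p))+\rho R(z_1-z_0)<2\delta\le\rho\kappa .
\]
This is a contradiction.
\end{proof}

Part i) covers comparisons with rival forecasters. Write a proper loss function
as $a(p)+\ell(p)'x$. Propriety implies that $\ell$ is monotone, and that the
excess loss over a rival forecast $h(z)$ is at most
$(\ell(p)-\ell(h(z)))'(x-p)$. This reduction of regret to tests is well known;
see \cite{GHKRW}, and \cite{CV} for defensive forecasting with several losses.
So a continuous Forecaster can do as well in the long run as countably many
continuous rivals, under countably many continuous proper losses at once.

\section{Applications}
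\label{sec:appl}

Outcomes are binary throughout this section.

\subsection{Logistic strategies and the iterated logarithm}

Let forecasts lie in $(0,1)$. Under \eqref{eq:beta}, the Kelly stake per unit of
capital is $\nu=(\hat p-p)/(p(1-p))$. Differentiation gives
\[
p^2(1-p)^2\,\frac{d\nu}{dp}=(\beta-1)\hat p(1-\hat p)-(\hat p-p)^2 .
\]
This is nonpositive for $\beta\le1$, which is the observation of
\cite[Section 4.3]{KLTT}. Let $\cL_\beta$ be the strategy with $\tau_n=0$.

\begin{corollary}
A continuous Forecaster can keep the capitals of both $\cB$ and $\cL_\beta$
bounded on every path if and only if $\beta\le1$.
\end{corollary}

\begin{proof}
For $\beta\le1$, apply Theorem \ref{thm:main}(d) to the sure event and the
average of the two strategies. For $\beta>1$ consider the asymptotic event
\[
E=\Bigl\{\sum_n|p_n-\tfrac14-\tfrac12x_n|=\infty\Bigr\}.
\]
Outside $E$, the daily growth factor of $\cL_\beta$ tends to
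$\frac43\cdot\frac{3^\beta}{1+3^\beta}>1$. A Forecaster who bounded both capitals
would therefore satisfy (a). But (c) fails: take $r_n=\alpha_n=1/2$, and let
Reality choose outcomes on which Skeptic does not gain.
\end{proof}

The same choice of $r_n$ and $\alpha_n$ settles a classical law. Put
$\cS_n=\sum_{i\le n}(x_i-p_i)$ and $\cV_n=\sum_{i\le n}p_i(1-p_i)$. For fair coin
tosses, \eqref{eq:foresight} gives $x_i-p_i=\pm1/4$ and $\cV_n=3n/16$. Hence
\[
\limsup_n\frac{\cS_n}{\sqrt{2\cV_n\log\log\cV_n}}=\frac1{\sqrt3}
\]
almost surely, while any capital process is almost surely bounded. The lower
half of the law of the iterated logarithm says that this upper limit is at least
$1$ when $\cV_n\to\infty$. It fails (c), so no continuous Forecaster who bounds
$\cK^{\cB}$ can guarantee it.

\subsection{Which tables of forecasts and outcomes are unavoidable}

Call a probability measure $\mu$ on $[0,1]\times\{0,1\}$ \emph{underconfident} if
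\[
\int t(p)(x-p)\,d\mu\le0\qquad\text{for every nonincreasing }t:[0,1]\to\R .
\]
In words, the forecasts are right on average, and above any threshold it rains
at least as often as announced. Calibrated measures are included. It suffices to
check continuous $t$, because every nonincreasing function is a bounded
pointwise limit of continuous nonincreasing ones.

Let $\mu_n$ be the empirical distribution of $(p_i,x_i)$, $i\le n$. For
$Z=[-1,1]$, call a strategy of Forecaster \emph{unbiased} if
$n^{-1}\sum_{i\le n}z_i(x_i-p_i)\to0$ on every path.

\begin{theorem}
\label{thm:table}
\begin{itemize}
\item[i)] There is a continuous unbiased strategy under which, on every path, all
weak limit points of $\mu_n$ are underconfident.
\item[ii)] For every continuous unbiased strategy and every underconfident $\mu$,
there is a path on which $\mu_n\to\mu$ weakly.
\end{itemize}
\end{theorem}

\begin{proof}
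i) Apply Theorem \ref{thm:multi} i) to the tests $\pm z$ and a countable dense
set of continuous nonincreasing functions of $p$.

ii) Let $(\xi_n,x_n)$ be independent with law $\mu$. Partition $[0,1]$ into
finitely many intervals of length at most $2^{-n}$, and let $\tilde p_n$ be the
conditional mean of $\xi_n$ given its interval. Reality plays
$z_n=\zeta_n(\tilde p_n)$, with $\zeta_n$ from Lemma \ref{lem:inverse}, and then
$x_n$. Only finitely many histories of each length occur, so no question of
measurability arises.

Given the past, $z_n$ is a nondecreasing function of $\xi_n$ that is constant on
the intervals. Therefore
\[
\mathbb E[z_n(x_n-\tilde p_n)\mid\text{past}]
=\mathbb E[z_n(x_n-\xi_n)\mid\text{past}]\ge0 .
\]
By the strong law for bounded martingale differences,
$\liminf_n n^{-1}\sum_{i\le n}z_i(x_i-\tilde p_i)\ge0$ almost surely. Lemma
\ref{lem:inverse} and unbiasedness now give
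$n^{-1}\sum_{i\le n}|p_i-\tilde p_i|\to0$. Since
$|\tilde p_i-\xi_i|\le2^{-i}$, we get $\mu_n\to\mu$ almost surely.
\end{proof}

For example, every continuous unbiased Forecaster can be made, in the limit, to
announce $49\%$ on the dry days and $51\%$ on the rainy days.

\subsection{Recalibration of a given forecast}

Let $z_n\in[0,1]$ be someone else's forecast. Online recalibration aims to
replace it by a calibrated forecast whose squared error is asymptotically no
larger (\cite{FH23}, \cite{GR}, \cite{HTY}). No deterministic method that uses
continuous recalibration maps achieves this on all paths. Let $t(p)$ be
$5(p-1/2)$ truncated to $[-1/4,1/4]$.

\begin{proposition}
Against any continuous Forecaster, Reality can ensure on every day that
\[
(x_n-p_n)^2-(x_n-z_n)^2+t(p_n)(x_n-p_n)\ge\frac1{16}.
\]
\end{proposition}

\begin{proof}
By symmetry assume $f(1/2)\ge1/2$, and take $x=0$. If $f(0)\ge0.45$, take $z=0$.
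The left side is then at least $p(p-1/4)\ge0.09$. Otherwise take $z\le1/2$ with
$f(z)=0.45$. The left side is then at least $0.45^2-1/4+0.45/4=0.065$.
\end{proof}

\section{Summary and discussion}
\label{sec:summary}

Restricting Skeptic to continuous strategies makes deterministic forecasting
possible, but with side information the discontinuity reappears in Forecaster's
rule. For binary outcomes we found its exact size. We also showed that, when
the capital of $\cB$ must stay bounded, the asymptotic laws attainable without a
discontinuity are precisely those forced by monotone strategies.

These are worst-case results. Reality steers the side information to points
where the rule hesitates. Theorem \ref{thm:table} therefore does not explain the
underconfidence in the data of \cite{KLTT}. It shows that, for a continuous
unbiased forecaster, underconfidence is the one kind of miscalibration that
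cannot be ruled out in advance.

Two questions remain. Theorem \ref{thm:main} uses the order of the real line.
For more than two outcomes we have treated tests, but not general events. Also,
the upper bound in Theorem \ref{thm:three} assumes scalar side information. The
thresholds $1/2$ and $1$ suffice for every $Z$, the first by Theorem
\ref{thm:half} and the second because it is the diameter of the simplex. We do
not know whether the thresholds for the cube and the ball increase with the
dimension of $Z$.

\end{document}
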